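# Last-Witness Random Walks: Unbiased Decentralized Learning under Pac-Man Attacks at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random walk (RW)-based learning, a Pac-Man node can stop training by silently terminating the walks that reach it. Existing defenses replace lost walks indefinitely, and their guarantees allow a linear delay and a biased limit. We show that both can be avoided. We propose the Last-Witness (LW) algorithm, which has no threshold to tune, sends no control messages, and does not know the network size. On every graph, against any number of adaptive Pac-Man nodes that leave the benign nodes connected, LW guarantees that (i) the total delay and extra communication up to time $T$ are $O(\log T)$, (ii) the benign nodes eventually serve a single RW that is never terminated, and (iii) learning converges to the exact optimum over a set of nodes that contains every benign node. Under the original Pac-Man attack, this set is exactly the benign set and the total cost is finite. We also prove a matching converse. If the attack may begin at any time, the minimax delay among RW algorithms with subpolynomial overhead is $(1+o(1))\tau\ln T$, where $\tau$ is an explicit spectral parameter of the graph. LW attains this value.

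## I. Introduction

RW-based algorithms train a model by passing it from node to node and updating it on local data [5]. They use one transmission per iteration, which makes them attractive in large networks. The same economy makes them fragile, since losing one message ends the computation.

The *Pac-Man attack* [1], [2] exploits this weakness. A malicious node computes correctly and passes network-level checks, but it terminates some of the RWs that visit it. Chen, Parag, Bhagat, and El Rouayheb [1] proposed Create-If-Late (CIL), in which a node that has not been visited for too long launches a copy of its cached model. This prevents permanent extinction, but the new RWs keep running into the Pac-Man. The analysis in [1] gives a delay linear in time and a shifted optimum. It leaves open how to remove the bias, how to select the creation threshold, and how communication trades off against recovery time.

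We address these questions using one observation. When a RW is lost, the last node that held it knows both the newest model and the edge on which it vanished. This node does not know that it is the last witness. We therefore let *every* node that times out assume that it is, and launch a copy that will never use the suspected edge. Competing copies are ordered so that a copy made later along the RW defeats one made earlier. Wrong guesses are then overwritten, and no copy that accuses an edge between benign nodes survives.

Two difficulties arise in the analysis. Unnecessary copies produce further copies, and we must show that this cascade ends. In addition, Pac-Man nodes can hold a winning copy among themselves and later release or abandon it.

### A. Contributions

1. **Logarithmic cost.** Against every adaptive attack, the delay and overhead of LW are $O(\log T)$, and the population settles to a single RW (Theorems 1 and 2). Under the attack of [1], both costs are bounded over the infinite horizon (Corollary 1).
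2. **Removal of the bias.** Every benign node keeps its intended weight, without any reweighting (Theorem 3 and Proposition 1).
3. **The optimal delay.** We determine the minimax delay for attacks with an unknown starting time, including its leading constant, on every graph (Theorems 4 and 5).

**Notation.** The length of a binary word $w$ is $|w|$, and $z\preceq w$ means that $z$ is a prefix of $w$. Words are ordered lexicographically, with $0<1$ and with a proper prefix smaller than its extensions. We often use the following fact:
$$z\preceq w\ \text{ and }\ z\le y\le w\quad\Longrightarrow\quad z\preceq y.\tag{1}$$

### B. Related Work

The closest work is [1], from which we take the attack and the idea of creating RWs from cached models. We use none of its theorems. DecAFork [4] and Average Crossing [2] duplicate live RWs and cannot recover from total extinction. The recent DuC scheme [3] combines duplication with creation. That paper studies staleness and communication empirically and asks for their fundamental trade-off. All these methods keep the transition matrix fixed, so terminations continue as long as learning does.

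Timeout-based token regeneration also appears in self-stabilization [6], [7] and in decentralized learning [8]. Bernard, Bui, and Sohier [7] show that fixed timers eventually create unnecessary tokens. They prevent this with periodic broadcasts, whose cost is linear in time.

Our design draws on three classical ideas: discarding messages of lower priority [9], excluding disputed links [10], and lengthening timeouts after false suspicions [11]. The adversary is the general-omission adversary of [12]. The converse is analogous to the logarithmic delay in quickest change detection [13].

## II. Problem Formulation

### A. Graph and Random Walks

Let $G=(V,E)$ be a connected undirected graph with $N\ge3$ nodes. Let $P$ be a transition matrix that is reversible with respect to a positive target distribution $\pi$, such as a Metropolis–Hastings matrix. For $u\ne v$, we have $P_{uv}>0$ exactly when $\{u,v\}\in E$. A node knows its own identifier, those of its neighbors, and its row of $P$.

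For a set $C\subseteq E$ of *closed* edges, let $P^C$ be obtained by replacing each move across $C$ with a self-loop. Since both directions are removed, $P^C$ is still reversible with respect to $\pi$.

Time is slotted, and a message sent in slot $t$ is due in slot $t+1$. A self-loop is a message from a node to itself.

### B. Threat Model: The Adaptive Pac-Man Attack

An unknown set $K\subsetneq V$ consists of Pac-Man nodes, and $B=V\setminus K$ is the benign set. Let $F$ be the set of edges with an endpoint in $K$, and let $b=|F|$. Connectivity gives $|K|\le b$.

In every slot, the adversary sees the whole history, including the models and the destinations just drawn. It may then destroy any messages on edges of $F$, in either direction. Pac-Man nodes otherwise execute the prescribed program. In particular, as in [1], they do not alter tokens.

A *sleeper attack* with parameter $\zeta\in(0,1]$ has a starting slot $\nu\in\{1,2,\dots,\infty\}$, which may be any stopping time. Nothing due before slot $\nu$ is destroyed. From then on, each message due at a Pac-Man from a neighbor is destroyed with conditional probability at least $\zeta$. The attack of [1] has $\nu=1$. Its Pac-Man creates no RWs, which corresponds to destroying its own creations as they leave.

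### C. Random Walk Stochastic Gradient Descent

Node $u$ holds a function $f_u:\mathbb R^d\to\mathbb R$. If it receives a model $x$ containing $n$ updates, it replaces $x$ with $x-\gamma_n\nabla f_u(x)$. For nonempty $S\subseteq V$, let
$$x_S^\star=\arg\min_x\sum_{u\in S}\pi_uf_u(x).$$
Without an attack, the target is $x_V^\star$. A Pac-Man can withhold its own data, so the natural target under a persistent attack is $x_B^\star$.

### D. Designable Properties of the Decentralized Mechanism

A model receives at most one update per slot. Let $a_u(T)$ be the largest number of successive updates in a model held by $u$ at the end of slot $T$, or zero if $u$ holds none. We seek three properties.

**Small delay.** Following [3], the *staleness* of $u$ is $T+1-a_u(T)$. The *delay* $\Delta_T$ is the least staleness of a benign node. Both should be sublinear in $T$.

**No blowup.** The RW population should be bounded, and few transmissions should be spent on models that are later abandoned.

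**Unbiased convergence.** The limit should be $x_S^\star$ for some $S\supseteq B$.

## III. The Last-Witness Algorithm

### A. Last-Witness Algorithm

A token $(w,C,R,x)$ consists of a binary word $w$, a set $C$ of closed edges, an integer *record* $R\ge3$, and a model $x$. The word gains a $1$ at each move and a $0$ at each creation. The record is the longest gap between visits that the token has observed since its creation. It determines the threshold
$$A(R)=R+\lceil R/\ln R\rceil .$$
For integers $r\ge3$, the function $A$ is increasing and $r+\sqrt r\le A(r)\le2r$.

If $p$ is the longest common prefix of $w$ and $W$, define
$$\operatorname{gap}(w,W)=\min\{|w|-|p|,\ \text{number of trailing 1s of }w\}.$$

> **Algorithm 1: Last-Witness (LW).**
> All nodes start with empty storage. In slot $0$, one benign node applies step 3 to the token with the empty word, $C=\emptyset$, $R=3$, and model $x_0$. In each slot $t\ge1$, node $u$ acts as follows.
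>
> 1. **Accept.** Among arriving tokens, select the one with the greatest word $w$. Accept it if $u$ stores nothing or if $w$ exceeds the stored word $W$. In the latter case, set $R\leftarrow\max\{R,\operatorname{gap}(w,W)\}$. Discard every arrival that is not accepted.
> 2. **Create.** If nothing is accepted and the deadline of $u$ equals $t$, take the stored word $W$, closed set $C$, model $x$, and destination $v$. Create the token $(W0,\ C\cup\{\{u,v\}\},\ 3,\ x)$.
> 3. **Process.** If a token $(w,C,R,x)$ was accepted or created, set $x\leftarrow x-\gamma_{|w|}\nabla f_u(x)$ and draw $v\sim P^C(u,\cdot)$. Replace the storage with this token and $v$. Set the deadline to $t+A(R)$, and send $(w1,C,R,x)$ to $v$.

*Remark 1.* After a self-loop, the stored token is replaced in the next slot. Hence every $0$ closes an actual edge that was open. With run-length encoding, a token whose word has $j\le|E|$ zeros needs $O((j+1)\log(NT))$ bits besides its model.

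For example, suppose that $u$ processes $1^n$ and its message is destroyed. Several nodes may create words $1^j0$ with $j\le n$. The greatest is $1^n0$, which has the newest model and closes the correct edge. If the message is delivered instead, then $1^{n+1}$ defeats all these words and their descendants.

### B. Main Results

Fix the graph and the Pac-Man set.

**Small delay.** Every benign node has staleness $O(\log T)$ with high probability (Theorem 1). This order is optimal (Theorem 5).

**No blowup.** There are at most $N$ tokens, the expected overhead is $O(\log T)$, and the benign nodes eventually serve one RW (Theorem 2).

**Unbiased convergence.** All benign models converge to $x_S^\star$ for some $S\supseteq B$. Under the attack of [1], $S=B$ (Theorem 3).

## IV. Preliminaries: Notations, Definitions, and Assumptions

**Assumption 1.** The subgraph induced by $B$ is connected.

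**Assumption 2.** Each $f_u$ is $\mu$-strongly convex and $L$-smooth. This is used only in Theorem 3.

The word stored at a node can only increase. By induction, each word is processed at most once in the whole network, and only after its proper prefixes.

**Definition 1 (Processed words).** For a processed word $w$, let $t(w)$, $X(w)$, $C(w)$, and $R(w)$ denote its slot, node, closed set, and record. Its *exit* is the edge or self-loop drawn in step 3. Whenever the children of $w$ are processed,
$$t(w1)=t(w)+1,\qquad t(w0)=t(w)+A(R(w)).\tag{2}$$
The prefixes of $w$ split into *segments* $z,z1,z11,\dots$, where $z$ is empty or ends in $0$.

**Definition 2 (Sound words).** For $C\subseteq F$, let $S_C$ be the component of $G-C$ containing $B$. A processed word $w$ is *sound* if $C(w)\subseteq F$ and $X(w)\in S_{C(w)}$. It is *exposed* if it is sound and $S_{C(w)}\ne B$.

Both properties pass to prefixes. A sound word whose exit lies in $F$ is exposed.

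**Definition 3 (Head and overhead).** The *head* $h_T$ is the greatest word stored by a benign node at the end of slot $T$. The *overhead* $O_T$ is the number of words processed by benign nodes through slot $T$ that are not prefixes of $h_T$. Each such word costs one update and at most one transmission.

**Definition 4 (Graph parameters).** For a chain $(X_n)$, let $\eta_u=\min\{n\ge0:X_n=u\}$. Let $H$ be the least positive integer such that
$$\mathbb E_v^C[\eta_u]\le H\qquad\text{for all }C\subseteq F\text{ and }u,v\in S_C,$$
where the chain follows $P^C$ from $v$. Let $\lambda_u$ be the spectral radius of $P$ with row and column $u$ deleted. Define
$$\tau_u=\frac1{\ln(1/\lambda_u)},\qquad \tau=\max_u\tau_u,$$
with $\tau_u=0$ if $\lambda_u=0$. Since $N\ge3$, we have $\tau>0$.

Markov's inequality, applied to consecutive blocks of $2H$ steps, gives
$$\Pr{}_v^C(\eta_u\ge n)\le2\cdot2^{-n/(2H)}.\tag{3}$$

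*Remark 2 (Rays).* Let $\mathcal F_t$ be the history just before the destinations of slot $t$ are drawn. If $z$ is processed in slot $t$, follow the destinations drawn by $z,z1,z11,\dots$. If this sequence ends, continue it with auxiliary independent draws. Given $\mathcal F_t$, the resulting *ray* is a $P^{C(z)}$-chain. The adversary can cut a ray short but cannot change its law. At most $N$ rays start in each slot.

## V. Delay and Population Boundedness with Pac-Man

We first bound the progress that an attack can remove.

**Theorem 1.** For every adaptive attack, every $T$, and every $\delta\in(0,1)$, with probability at least $1-\delta$, every benign node has staleness at most
$$3(3b+1)H\log_2\frac{2N^2(T+1)}{\delta}.$$

*Proof (Roadmap).* Every $0$ in the head closes a different edge of $F$, so the head has waited at most $b$ times. Each wait is at most twice a gap between visits. The full proof is in Appendix A. ∎

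Next, we control the unnecessary copies.

**Theorem 2.** For every adaptive attack, LW has the following properties.

1. At most $N$ tokens are sent in any slot.
2. For $T\ge2$, with an absolute implied constant,
$$\mathbb E[O_T]=O\big((b+1)NH\ln^3(NH)+bNH\ln T\big).$$
3. Almost surely, there is a sound word $\sigma$ such that $\sigma1^n$ is processed for every $n$. After a finite time, the benign nodes process and store only words of this form.

*Proof (Roadmap).* We follow the greatest sound word in storage and show that its progress is interrupted at most $3b$ times. Between interruptions, other copies exist at benign nodes only while a visit is overdue. Overdue visits raise the threshold, and their total duration has finite mean. The full proof is in Appendix B. ∎

Without an attack, we may take $K=\emptyset$, so the expected overhead is bounded uniformly in $T$. The same is true under the original attack.

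**Corollary 1.** Under a sleeper attack with $\nu=1$, let $\beta=(H/\zeta)\ln(NH/\zeta)$. Then
$$\mathbb E\big[\sup_T\Delta_T\big]=O(b\beta),\qquad \mathbb E\big[\sup_TO_T\big]=O\big((b+1)NH\ln^3(NH)+bN\beta\big).$$

The proof is in Appendix C.

## VI. Convergence of the Learning Algorithm

Closing edges preserves reversibility, so the surviving RW samples its nodes in the intended proportions.

**Theorem 3.** Let $\gamma_n=c/(n+1)$ with $c>1/(2\mu)$. For every adaptive attack, almost surely there is a set $S\supseteq B$ such that the model $x_u(t)$ stored by each benign node satisfies
$$\|x_u(t)-x_S^\star\|=O\Big(\sqrt{\tfrac{\ln\ln t}{t}}\Big).$$
If no message is destroyed, then $S=V$. Under a sleeper attack, $S=B$ almost surely on $\{\nu<\infty\}$.

*Proof (Roadmap).* By Theorem 2, LW eventually performs ordinary RW-SGD with a matrix $P^C$ on $S=S_C$. Its stationary distribution is $\pi$ conditioned on $S$. The full proof is in Appendix D. ∎

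An adversary can postpone its last termination for a long time. The next result shows that it cannot use this period to favor some benign nodes over others.

**Proposition 1.** Let $n_u$ be the number of updates made by $u$ in the model of $h_T$. For every adaptive attack, with probability at least $1-\delta$, all $u,v\in B$ satisfy
$$\left|\frac{n_u}{\pi_u}-\frac{n_v}{\pi_v}\right|\le\frac{5H}{\pi(B)}\sqrt{(b+1)(T+1)\ln\frac{2N^3(T+1)^2}{\delta}}.$$

The proof is also in Appendix D.

## VII. The Optimal Delay

In this section, $G$, $P$, and $\zeta$ are fixed and $T\to\infty$.

**Theorem 4.** Uniformly over Pac-Man sets and sleeper attacks, LW satisfies
$$\mathbb E[\Delta_T]\le(1+o(1))\,\tau\ln T.$$

*Proof (Roadmap).* The first wait is determined by the longest gap of the unattacked RW. Later segments end before they can build a large record. The full proof is in Appendix E. ∎

The converse applies to algorithms with many more resources than LW.

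**Definition 5 (RW algorithms).** Nodes may know $G$, $P$, and $T$, have unlimited memory, and share a random seed. A node's actions are determined by the seed, the slot number, and its local history. In each slot, it may perform one *walk step*: it names a set $C$, receives a fresh independent sample from $P^C(u,\cdot)$, and sends an updated model and any other information to that destination. It may also send other messages or make other updates. A node that does any of these things is *active*.

A set $C$ is *admissible* if each of its edges has already lost a message. Slot $t$ is *regular* if both of the following hold.

- Exactly one message was sent in slot $t-1$, by a walk step with an admissible $C$, and it was delivered.
- The only action in slot $t$ is a walk step by its recipient, with the same $C$.

Thus irregular slots count all departures from a single plain RW. Without an attack, their expected number under LW is $O(1)$, by Lemmas 5 and 6 in Appendix B.

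**Theorem 5.** Fix $\alpha\in[0,1)$. Consider an RW algorithm that, without an attack, has $O(T^\alpha)$ irregular slots in expectation through slot $T$.

1. On every graph, some choice of $K$, benign initial node, and sleeper attack gives
$$\mathbb E[\Delta_T]\ge(1-\alpha-o(1))\,\tau\ln T.$$
2. If $G$ is 2-connected, the same holds for every nonempty $K$, with $\tau$ replaced by $\min_{u\in B}\tau_u$.
3. Suppose that $\pi$ is uniform, $F'\subseteq F$, and $G-F'$ is 2-connected. Suppose also that the bound on irregular slots holds uniformly over attacks confined to $F'$. Then some attack destroying at most $|F'|$ messages gives
$$\mathbb E[\Delta_T]\ge(1-\alpha-o(1))\,|F'|(N-2)\ln T.$$

*Proof (Roadmap).* A node $u$ cannot distinguish a termination from a RW that happens to avoid it. Avoidance for $D$ slots has probability of order $\lambda_u^D$. Reacting within $D$ slots therefore causes about $T\lambda_u^D$ false alarms. The full proof is in Appendix F. ∎

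*Remark 3 (Minimax delay).* Theorems 4 and 5 show that the minimax delay under sleeper attacks, among algorithms with $T^{o(1)}$ irregular slots, is $(1+o(1))\tau\ln T$. Part 1 uses $N-1$ Pac-Man nodes. When $G$ is 2-connected and all $\tau_u$ are equal, one Pac-Man suffices by part 2. This includes the complete graph with uniform $P$, where $\tau\approx N$, and the simple RW on a ring, where $\tau\approx0.2N^2$.

*Remark 4 (Dependence on $b$).* Part 3 matches the order $bH\ln T$ of Theorem 1 whenever $H=O(N)$ and $F'$ contains a constant fraction of $F$. LW satisfies its hypothesis for every $\alpha>0$, because Appendices A and B apply unchanged with $B=V$ and $F=F'$.

## VIII. Conclusion

Self-creating RWs can reduce a Pac-Man attack to a logarithmic additive cost and remove its sampling bias. A threshold slightly above the longest observed gap achieves the optimal delay for attacks with an unknown starting time.

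Our results assume that tokens, including their headers, are not altered. Combining LW with defenses against tampering remains open. We also do not claim that the factor $N$ in the overhead is necessary, and we have not evaluated LW experimentally.

## Appendix A. Proof of Theorem 1

Call a prefix $z$ of $h_T$ *blocked* if $z0\preceq h_T$, or if $z=h_T$ and $t(z)<T$.

**Lemma 1.** The blocked prefixes have distinct exits, all in $F$. Hence $h_T$ is sound, it has at most $b$ blocked prefixes, and
$$\Delta_T\le T-|h_T|\le\sum_{z\text{ blocked}}A(R(z)).\tag{4}$$

*Proof.* A blocked word $z$ is still stored at the end of slot $t(z)+1$, so its exit is not a self-loop. Suppose that the exit joins two benign nodes. Then $z1$ is delivered by slot $T$, and its recipient stores a word at least $z1>h_T$. This contradicts the definition of $h_T$.

The exits are distinct because a closed edge is never drawn by a descendant. Finally, sum (2) along $h_T$. Since $h_T$ is still stored, $T-t(h_T)<A(R(h_T))$, and (4) follows. ∎

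Consider sequences $z,z1,\dots,z1^{n-1}$ of sound words, processed by slot $T$, whose locations all avoid some node of $S_{C(z)}$. Let $\Gamma_T$ be the maximum of $3$ and all the corresponding values $n+1$. By (3) and a union bound over rays and avoided nodes,
$$\Pr(\Gamma_T>r)\le2N^2(T+1)\,2^{-r/(2H)}\qquad\text{for integers }r\ge3.\tag{5}$$

**Lemma 2.** Every sound word processed by slot $T$ has record at most $\Gamma_T$.

*Proof.* Suppose that $u$ accepts a sound word $z1^n$ with gap $g$, where $z$ starts the segment. If $u$ previously processed $z1^j$, then its stored word extends $z1^j$ by (1), so $g\le n-j$. Thus the $g-1$ words $z1^j$ with $n-g<j<n$ all avoid $u$, and $g\le\Gamma_T$. A record is the maximum of $3$ and such gaps. ∎

The two lemmas give
$$T-|h_T|\le2b\,\Gamma_T.\tag{6}$$
Fix $u\in B$. The head has at most $b+1$ segments, so at most $(b+1)\Gamma_T$ of its prefixes come after the last one processed at $u$. If $u$ processed none, this bounds the total number of prefixes. Otherwise, by (1), the word stored at $u$ extends that last prefix. In both cases,
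$$T+1-a_u(T)\le T-|h_T|+(b+1)\Gamma_T\le(3b+1)\Gamma_T.$$
Apply (5) with $r=\lceil2H\log_2(2N^2(T+1)/\delta)\rceil$. ∎

## Appendix B. Proof of Theorem 2

**Roadmap.** We divide time into at most $3b+1$ epochs (Lemmas 3 and 4), identify the slots in which overhead can occur (Lemma 5), and bound their number (Lemma 6).

### A. The Leader

The *leader* $\ell_t$ is the greatest sound word stored by any node at the end of slot $t$. By Lemma 1, it exists and $\ell_t\ge h_t$.

**Lemma 3.** Suppose that $z<y$ are both processed by slot $t$. Then any child $z'$ of $z$ processed in slot $t+1$ satisfies $z'<y$.

*Proof.* This is clear if $z$ is not a prefix of $y$. Otherwise $t(z)<t$, so $z'=z0$ by (2). The child of $z$ that is a prefix of $y$ was processed by slot $t$, so it is $z1$. Hence $z'<y$. ∎

**Lemma 4.** In each slot, the leader makes one of four transitions:

- a *step*, $\ell_{t+1}=\ell_t1$;
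- a *wait*, $\ell_{t+1}=\ell_t$;
- a *restart*, $\ell_{t+1}=\ell_t0$;
- a *collapse*, $\ell_{t+1}<\ell_t$.

There are at most $2b$ restarts and $|K|$ collapses. Moreover,
$$s\ge t\ \text{ and }\ \ell_s\ge\ell_t\quad\Longrightarrow\quad\ell_t\preceq\ell_s.\tag{7}$$

*Proof.* If $\ell_{t+1}>\ell_t$, then $\ell_{t+1}$ was processed in slot $t+1$. Its parent is sound and was stored at the end of slot $t$, so the parent is at most $\ell_t$. By Lemma 3, it equals $\ell_t$. This proves the classification.

Lemma 3 now gives, by induction on $s$,
$$t(y)\le t\ \text{ and }\ y>\ell_t\quad\Longrightarrow\quad y>\ell_s\ \text{ for all }s\ge t.\tag{8}$$
Suppose that $\ell_s\ge\ell_t$. By (8), no intermediate leader is below $\ell_t$. Each is therefore either a child of the previous leader or lies between $\ell_t$ and the previous leader. Induction using (1) proves (7).

At a collapse, the node that stored $\ell_t$ has replaced it with a word $y>\ell_t>\ell_{t+1}$. By (8), its stored word exceeds every later leader. This node is thus a Pac-Man and never stores the leader again. Hence there are at most $|K|$ collapses.

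Finally, suppose that a restart at node $v$ closes $e\in F$ and produces the leader $z$. Any later leader stored at $v$ is at least $z$. By (7), it extends $z$ and has $e$ closed. Each of the $2b$ pairs $(v,e)$ with $v\in e\in F$ therefore accounts for at most one restart. ∎

Start an *epoch* at slot $0$ and at each restart or collapse. There are at most $3b+1$ epochs, and their starting slots are stopping times.

Consider an epoch starting in slot $s$, and put $\sigma=\ell_s$. By (2), a step cannot immediately follow a wait. The epoch thus consists of a *run*
$$\ell_{s+n}=\sigma1^n,\qquad 0\le n\le n^*,$$
possibly followed by waits. We allow $n^*=\infty$. A waiting leader $z$ is replaced by its deadline, so it waits at most $A(R(z))$ slots. Its exit lies in $F$, by the argument of Lemma 1.

### B. Late Slots

Within a run, write $X_n=X(\sigma1^n)$, $R_n=R(\sigma1^n)$, and $S=S_{C(\sigma)}$. Call index $n$, or slot $s+n$, *late* if one of the following holds.

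- Some node of $S$ is absent from $X_0,\dots,X_{n-1}$.
- The last appearance $j<n$ of some node satisfies $n-j\ge A(R_j)$.

Index $0$ is late. If $t(\sigma)<s$, it is the only index of the run, so we assume below that $t(\sigma)=s$.

**Lemma 5.** Suppose that $n$ is not late. At the end of slot $s+n$, every node of $S$ whose stored word is at most the leader stores $\sigma1^j$ for some $j\le n$. In particular, no benign node processes a word other than the leader in this slot.

*Proof.* Let $i$ be the earliest of the last appearances before $n$. Such a node stores a word $W$ with $\sigma1^i\le W\le\sigma1^n$. If $W$ does not have the stated form, it extends $\sigma1^j0$ for some $i\le j<n$. But
$$t(\sigma1^j0)=s+j+A(R_j)\ge s+i+A(R_i)>s+n,$$
which is impossible. ∎

**Lemma 6.** Given $\mathcal F_s$, the expected number of late indices in the run is $O(H\ln^3(NH))$.

*Proof.* We first show that consecutive visits $j<n$ to a node satisfy
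$$R_n\ge\min\{n-j,\ A(R_j)\}.\tag{9}$$
Just before the second visit, the node stores a word $W$ with $\sigma1^j\le W<\sigma1^n$. If $W=\sigma1^j$, the gap is $n-j$. Otherwise $W$ extends $\sigma1^i0$ for some $j\le i<n$, and the gap is $n-i$. That creation has already occurred, so $n-i\ge A(R_i)\ge A(R_j)$. This proves (9).

Extend $(X_n)$ beyond $n^*$ as a ray. Extend $(R_n)$ by taking running maxima with the completed return times. Then $(X_n)$ is a Markov chain on $S$, the sequence $(R_n)$ is adapted and nondecreasing, and (9) holds for all indices. It suffices to count the late indices of this infinite process. Put $r_0=(NH)^5$.

*Large records.* Fix $u\in S$ and $r\ge r_0$. Call an excursion from $u$ *$r$-long* if it starts at an index $j$ with $R_j=r$ and has not returned by $j+r$. By (9), the record exceeds $r$ upon its return. Hence there is at most one such excursion.

Among the excursions from $u$ starting with record $r$, only this one can make an index late. Those indices run from $j+A(r)$ to its return. Apply (3) at the stopping time $j+r$. Since $A(r)-r\ge\sqrt r$, their expected number is at most
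$$\sum_{i\ge\sqrt r}2\cdot2^{-i/(2H)}\le8H\,2^{-\sqrt r/(2H)}=O(H^5/r^2).$$
Summing over $u$ and $r\ge r_0$ gives $O(1)$.

*Small records.* Set $n_0=0$. Let $c_i$ be the first index such that $X_{n_i},\dots,X_{c_i}$ covers $S$. Let $n_{i+1}$ be the first late index after $c_i$, stopping if there is none. All late indices lie in the intervals $[n_i,c_i]$. By (3) and a union bound, each interval has expected length $O(H\ln N)$.

For $i\ge1$, index $n_i$ is late because of a node whose last appearance $j$ is at least $n_{i-1}$. This node is revisited by $c_i$, at least $A(R_j)$ steps after $j$. Thus (9) gives
$$R_{c_i}\ge A(R_{n_{i-1}}).$$
For $r\le r_0$, we have $A(r)\ge r(1+1/\ln r_0)$. The record therefore reaches $r_0$ within $O(\ln^2r_0)$ intervals. After one more interval, every late index is caused by an excursion that started with record at least $r_0$, and these were counted above. The total expectation is $O(H\ln N\,\ln^2r_0)$, as required. ∎

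### C. Completion of the Proof

Part 1 holds because each node sends at most one token per slot.

Let $\Lambda$ be the number of late slots in all runs. Lemmas 4 and 6 give
$$\mathbb E[\Lambda]=O\big((b+1)H\ln^3(NH)\big).$$
Suppose that a benign node processes a word in a non-late slot $t\le T$ of a run. By Lemma 5, the word is $\ell_t$, and hence $\ell_t\le h_T\le\ell_T$. By (7) and (1), it is a prefix of $h_T$. Therefore
$$O_T\le N\big(\Lambda+\text{number of waits through slot }T\big).\tag{10}$$
An epoch containing a wait is finite, so there are at most $3b$ such epochs. By Lemma 2, each has at most $2\Gamma_T$ waits through slot $T$. Since (5) gives $\mathbb E[\Gamma_T]=O(H\ln(NT))$, part 2 follows.

The last epoch is an infinite run, and $\Lambda<\infty$ almost surely. Lemma 5 now gives part 3. ∎

## Appendix C. Proof of Corollary 1

Consider any sleeper attack and an exposed word $z$ processed in a slot $t\ge\nu$. Its ray reaches a benign node and then a Pac-Man within $2H$ steps in expectation. With probability at least $1/2$, it therefore enters a Pac-Man from a neighbor within $4H$ steps. A message making this move is destroyed with probability at least $\zeta$. Repeating the argument gives
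$$\Pr(z1^m\text{ is processed}\mid\mathcal F_t)\le(1-\zeta/2)^{\lfloor m/(4H)\rfloor}.\tag{11}$$

Now let $\nu=1$, $b\ge1$, and $m\ge3$. Suppose that $z1^m$ is not processed for any exposed $z$ with $1\le t(z)\le3bm$. Then the first segment has at most $m$ ones, so its records are at most $m$. Every creation from it occurs by slot $3m$. By induction on $i\le b$, an exposed segment with $i$ zeros starts by slot $3im$ and also has records at most $m$.

Let $\rho$ be the supremum of the records of exposed words. A union bound gives
$$\Pr(\rho>m)\le3bmN(1-\zeta/2)^{\lfloor m/(4H)\rfloor}.$$
Since $b\le N^2$, we obtain $\mathbb E[\rho]=O(\beta)$. Blocked prefixes and waiting leaders are exposed. Thus (4) and (10) give, for all $T$,
$$\Delta_T\le2b\rho,\qquad O_T\le N(\Lambda+6b\rho).$$
If $b=0$, the same equations give $\Delta_T=0$ and $O_T\le N\Lambda$. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

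### A. Proof of Theorem 3

We use the law of the iterated logarithm for Markov chains [14, Part I, §16] in the following form. If $(X_n)$ is a finite irreducible chain and $g$ has stationary mean zero, then $\sum_{i<n}g(X_i)=O(\sqrt{n\ln\ln n})$ almost surely.

There are countably many rays, so this applies to all sound rays simultaneously. In particular, it applies to the final ray of Theorem 2. Put $S=S_{C(\sigma)}$ and $x^\star=x_S^\star$. Index this ray by word length, and let $x_n$ be its model before the update at $X_n$. The stationary distribution is $\pi$ conditioned on $S$, under which $\nabla f_u(x^\star)$ has mean zero. Hence
$$M_n:=\sum_{i=|\sigma|}^{n-1}\nabla f_{X_i}(x^\star)=O(\sqrt{n\ln\ln n}).$$

Set $e_n=x_n-x^\star$ and $y_n=e_n+\gamma_nM_n$, and define
$$\Phi_n(y)=y-\gamma_n\big(\nabla f_{X_n}(x^\star+y)-\nabla f_{X_n}(x^\star)\big).$$
Once $\gamma_n\le1/L$, Assumption 2 gives $\|\Phi_n(y)\|\le(1-\mu\gamma_n)\|y\|$. The update rule yields
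$$y_{n+1}=\Phi_n(y_n)+\gamma_n\big(\nabla f_{X_n}(x^\star+y_n)-\nabla f_{X_n}(x^\star+e_n)\big)+(\gamma_{n+1}-\gamma_n)M_{n+1}.$$
The second term has norm at most $L\gamma_n^2\|M_n\|$. Therefore
$$\|y_{n+1}\|\le\Big(1-\frac{c\mu}{n+1}\Big)\|y_n\|+O\big(n^{-3/2}\sqrt{\ln\ln n}\big).$$
Unrolling this recursion and using $c\mu>1/2$, we obtain
$$\|y_n\|=O\Big(n^{-c\mu}+\sum_{i=3}^n(i/n)^{c\mu}\,i^{-3/2}\sqrt{\ln\ln i}\Big)=O\Big(\sqrt{\tfrac{\ln\ln n}{n}}\Big).$$
The same bound holds for $e_n$.

By Theorem 2, every benign node eventually stores a model from this ray. By Theorem 1 with $\delta=t^{-2}$ and the Borel–Cantelli lemma, that model contains $t-O(\ln t)$ updates at time $t$. This proves the rate.

If nothing is destroyed, the leader is always $1^t$, so $S=V$. If a sleeper attack starts, (11) shows that almost surely no exposed ray is processed forever. Hence $S=B$. ∎

### B. Proof of Proposition 1

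Fix $u,v\in B$ and a sound ray with closed set $C$. On $S=S_C$, define
$$g(a)=\frac{\mathbf 1\{a=u\}}{\pi_u}-\frac{\mathbf 1\{a=v\}}{\pi_v},\qquad \psi(a)=\frac{\mathbb E_a^C[\eta_v]-\mathbb E_a^C[\eta_u]}{\pi(S)}.$$
The mean return time to a node $a$ is $\pi(S)/\pi_a$, so first-step analysis gives $\psi-P^C\psi=g$. Also $|\psi|\le H':=H/\pi(B)$.

Thus $\sum_{i<n}g(X_i)$ equals $\psi(X_0)-\psi(X_n)$ plus a martingale with increments bounded by $2H'$. By Azuma's inequality, for $\kappa\ge1$ its absolute value is at most $5H'\sqrt{n\kappa}$, except with probability $2e^{-\kappa}$.

Take $\kappa=\ln(2N^3(T+1)^2/\delta)$, and apply a union bound over at most $N(T+1)$ rays, $T+1$ lengths, and $N^2$ pairs. The head has at most $b+1$ segments, containing at most $T+1$ words in total. Summing over them and applying the Cauchy–Schwarz inequality proves the claim. ∎

## Appendix E. Proof of Theorem 4

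We may assume $K\ne\emptyset$. Fix $\varepsilon>0$, and put $r=\lceil(1+\varepsilon)\tau\ln T\rceil$ and $m=\lceil\sqrt{\ln T}\rceil$. Each of the following events has probability $1-o(1)$, uniformly over attacks.

(a) *Every word $1^n$ processed by slot $T$ has record at most $r$.* Reversibility gives $\Pr_v^\emptyset(\eta_u\ge r)\le\lambda_u^{r-1}/\sqrt{\pi_v}$. By the argument of Lemma 2 and a union bound, the failure probability is $O(Te^{-r/\tau})=o(1)$.

(b) *The first run has at most $m$ late slots.* This follows from Lemma 6 and Markov's inequality.

(c) *The word $z1^m$ is not processed for any exposed $z$ with $\nu\le t(z)\le\nu+\ln^2T$.* This follows from (11) and a union bound over $O(N\ln^2T)$ rays.

Assume all three events. We bound the terms of (4), of which each segment of $h_T$ contributes at most one. By (a), the first segment contributes at most $A(r)$.

Before slot $\nu$, the leader is $1^t$, and every stored word is at most the leader. From the first creation along $h_T$ until slot $T$, some prefix of $h_T$ containing a $0$ is always in storage. By Lemma 5, all such slots before $\nu$ are late. By (b), each later segment therefore has at most $m$ words processed before $\nu$. If $\nu>T$, this bounds its entire length.

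Suppose that $\nu\le T$. By (c), the first segment ends by slot $\nu+m$, so the second starts by slot $\nu+m+A(r)$. A later exposed segment that starts by slot $\nu+\ln^2T$ has at most $m$ words before $\nu$ and, by (c), at most $m$ words from $\nu$ onward. Its record is at most $2m$, and the next segment starts at most $6m$ slots after it does. For large $T$,
$$m+A(r)+6bm\le\ln^2T,$$
so induction covers every exposed segment of $h_T$.

All blocked prefixes are exposed. Hence, on the three events,
$$\Delta_T\le A(r)+4bm=(1+\varepsilon+o(1))\,\tau\ln T.$$
By (5) and (6), $\mathbb E[\Delta_T^2]=O(\ln^2T)$. By the Cauchy–Schwarz inequality, the complementary event contributes $o(\ln T)$ to the expectation. Let $\varepsilon\downarrow0$. ∎

## Appendix F. Proof of Theorem 5

Fix $\varepsilon\in(0,1-\alpha)$ and $\theta>0$. Put $D=\lfloor(1-\alpha-\varepsilon)\theta\ln T\rfloor$ and $m=\lceil\ln T\rceil$.

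### A. Finding a Slot in Which to Strike

Fix an edge $\{u_0,v\}$, a set $U$ of nodes, and an interval $I\subseteq[1,T]$ of length $\Omega(T)$. Consider a *base execution* in which nothing is destroyed during $I$ and the expected number of irregular slots is $O(T^\alpha)$.

Assume that every set $C$ that is admissible during $I$ leaves $\{u_0,v\}$ open and $G-C$ connected. Assume also that, for a constant $c_0>0$ and all such $C$,
$$\Pr{}_{a(u)}^C(\eta_u\ge n)\ge c_0e^{-n/\theta}\qquad(u\in U,\ n\ge1),\tag{12}$$
where $a(u)=v$ for $u\ne v$ and $a(v)=u_0$.

Define two events in the base execution.

- $E_t$: slot $t$ is regular, and its walk step goes from $u_0$ to $v$.
- $Y_t^u$: node $u$ would be active in some slot of $(t,t+D]$ if it received nothing in those slots.

The event $Y_t^u$ is determined by the seed and the history of $u$ through slot $t$.

**Lemma 7.** Choose $t_0$ uniformly from the first half of $I$, independently of the execution. Let $t^*$ be the first $t\ge t_0$ for which $E_t$ occurs. With probability $1-o(1)$, we have $t^*\le t_0+m$ and $Y_{t^*}^u$ fails for every $u\in U$.

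*Proof.* We claim that, for a constant $c_1>0$,
$$\Pr\big(\text{some slot of }(t,t+D]\text{ is irregular}\big)\ge c_1e^{-D/\theta}\Pr(E_t\cap Y_t^u).\tag{13}$$

First let $u\ne v$, and condition on a history through slot $t$ in $E_t\cap Y_t^u$. As long as slots remain regular, the RW follows a $P^C$-chain from $v$. Extend this chain with auxiliary draws if necessary. By (12), it avoids $u$ in slots $t+1,\dots,t+D$ with probability at least $c_0e^{-D/\theta}$. If it does so and all these slots are regular, then $u$ receives nothing and remains inactive. This contradicts $Y_t^u$, so (13) holds.

For $u=v$, enlarge $E_t$ to the event that $u_0$ performs a walk step with an admissible set in slot $t$. This event and $Y_t^v$ do not depend on the destination drawn by $u_0$. The same argument applies to the chain started at $u_0$.

Sum (13) over the slots $t\in I$ with $t+D\in I$. Each irregular slot is counted at most $D$ times, so
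$$\sum_t\Pr(E_t\cap Y_t^u)=O(De^{D/\theta}T^\alpha)=O(T^{1-\varepsilon}\ln T).$$
A fixed $t$ lies in $[t_0,t_0+m]$ with probability $O(m/T)$. Hence the probability that $t^*\le t_0+m$ and some $Y_{t^*}^u$ occurs is $O(T^{-\varepsilon}\ln^2T)$.

Finally, $[t_0,t_0+m]$ contains an irregular slot with probability $O(mT^{\alpha-1})$. A finite irreducible chain fails to make a given possible transition within $m$ steps with probability $o(1)$. Thus $\Pr(t^*>t_0+m)=o(1)$. ∎

### B. Proof of Parts 1 and 2

Take the unattacked execution as the base, so that only $C=\emptyset$ is admissible. Let $I=[1,T]$ and $U=B$.

For part 1, choose $u_0$ with $\tau_{u_0}=\tau$ as the initial node, and set $K=V\setminus\{u_0\}$. Some component of $G-u_0$ carries a block of $P$ with spectral radius $\lambda_{u_0}$. Choose a neighbor $v$ of $u_0$ in that component. The block has a positive Perron eigenvector, which gives (12) with $\theta=\tau$.

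For part 2, choose any edge with $u_0\in B$ and $v\in K$. Each graph $G-u$ is connected, so the same argument gives (12) with $\theta=\min_{u\in B}\tau_u$.

If $t^*\le t_0+m$, the adversary destroys every message sent on $F$ from slot $t^*$ onward. This is a sleeper attack. The only message of slot $t^*$ is destroyed. On the event of Lemma 7, induction over the next $D$ slots shows that no benign node receives anything or becomes active.

No model ever enters $B$ again, so these $D$ updates cannot be recovered. Hence $\Delta_T\ge D$ with probability $1-o(1)$. Let $\varepsilon\downarrow0$.

### C. Proof of Part 3

For $C\subseteq F'$ and $u\in V$, the restriction of $P^C$ to $V\setminus\{u\}$ is symmetric and irreducible. Its entries sum to at least $N-2$. The Rayleigh quotient of the all-ones vector shows that its spectral radius is at least
$$\frac{N-2}{N-1}\ge e^{-1/(N-2)}.$$
Thus (12) holds with $U=V$ and $\theta=N-2$.

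Enumerate the edges of $F'$, and split $[1,T]$ into $|F'|$ intervals of nearly equal length. In interval $i$, apply Lemma 7 to the $i$th edge. The base execution is the one produced by the first $i-1$ strikes. If $t^*\le t_0+m$, destroy only the message of slot $t^*$.

With probability $1-o(1)$, every strike is followed by $D$ slots in which no node is active. These periods are disjoint, so $\Delta_T\ge|F'|D$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
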